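\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,a4wide}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calW}{\mathcal{W}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
  \Large
  A CORRELATION INEQUALITY FOR BINARY CONTROL CHARTS\\
  WITH OVERLAPPING BUFFERS
\end{center}
\vskip 0.5cm
\begin{center}
  Claude. Autonomous unpublished manuscript
\end{center}

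\begin{abstract}
The binary control chart of Rafaj\l owicz and Steland signals when the
number of positive observations in a moving buffer is too far from half
the buffer length. Successive buffers share most of their data, and so
do several charts run side by side. We ask whether this sharing can make
a false alarm more likely than it would be with independent data. It
cannot. For all buffer lengths, symmetric control limits and horizons,
the probability that no chart signals is at least the product of the
individual probabilities. Thus the Gaussian correlation inequality holds
exactly for interval sums of fair random signs. More generally, it holds
for every totally unimodular system of sums, and its validity on all
subsets of the observations characterizes these systems among matrices
with entries $0,\pm1$. It follows that the in-control run length is new
worse than used, and that its standard deviation is at least its mean
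minus one. We also prove that the two-sided chart is unbiased against
every jump, however small, and against every drift with a single peak.
\end{abstract}

\section{Introduction}

Control charts built on signs are cheap to compute, and their in-control
behavior does not depend on the law of the errors. \citet{RS} proposed
to count the positive observations among the last $M$ and to signal when
this count leaves an interval centered at $M/2$. In contrast to the
classic $N\,p$ chart, successive inspections then use almost the same
data. Since no single chart suits all jump heights, they also recommend
running several charts and stopping at the first signal. Both features
lead to the same question. Can the sharing of observations make a false
alarm more likely than it would be if every inspection, or every chart,
had independent data of its own?

The answer is known in two neighboring situations. For one-sided charts
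the events ``no signal'' are monotone, hence positively correlated by
the inequality of \citet{Harris}. For run length bounds in this setting
see \citet{Lai}, \citet{BH} and \citet{GN}. The same inequality shows
that these events for an upper and a lower chart are \emph{negatively}
correlated, so the argument does not reach two-sided charts. For
Gaussian data, two-sided limits are covered by the inequality of
\citet{Khatri} and \citet{Sidak}, and in full by the Gaussian
correlation inequality of \citet{Royen}: symmetric convex sets are
positively correlated. This has been extended to Gaussian mixtures by
\citet{ENT} and to centered convex sets by \citet{NT}, and it has been
sharpened by \citet{MNT}. None of these results applies to random signs
$X_i=\pm1$, for which the general statement is false. Indeed, the
symmetric events $\{X_1+X_2=0\}$ and $\{X_1-X_2=0\}$ are disjoint. A
normal approximation does not decide the question either, since buffers
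may be short and horizons long.

We show that for two-sided binary charts the inequality nevertheless
holds exactly. If $S_1,\dots,S_d$ are the in-control run lengths of such
charts, all applied to the same observations, then
\begin{equation}\label{intro}
  \PP_0(S_1>n_1,\dots,S_d>n_d)\ \ge\ \prod_{j=1}^d \PP_0(S_j>n_j).
\end{equation}
The reason is that the incidence matrix of a family of intervals is
totally unimodular. We prove the correlation inequality for all totally
unimodular matrices, together with a converse. We also prove a binary
counterpart of the inequality of \citet{Anderson}, by which the run
length decreases stochastically as the jump grows. This should not be
taken for granted, because $N\,p$ charts with an in-control probability
other than $1/2$ are typically biased \citep{MWC}.

The closest earlier results known to us belong to combinatorics. The
lower bound of \citet{Sch83} for the number of Eulerian orientations is
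a product inequality of the above kind, for the incidence matrix of a
graph and control limits equal to zero. In the same setting \citet{BC}
compared Eulerian orientations with half graphs, and \citet{CI} reproved
and extended their result by squaring the counts and using induction on
the edge set. We take this squaring induction from \citet{CI}. We add
that it carries over from equations to two-sided inequalities and from
graphs to totally unimodular matrices, and that random sign changes turn
the resulting comparison into a correlation inequality. \citet{BHM}
showed that a height difference of a graph-indexed random walk is
stochastically smaller in modulus than that of a free walk. This is akin
to \eqref{intro} when one of two events concerns a single interval. The
monotonicity of height functions in their boundary values, which we use
in the out-of-control case, is a standard tool of that area.

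Section~\ref{Model} describes the model and the class of charts. The
main results are stated in Section~\ref{Results}, along with examples
showing what the assumptions are needed for. Section~\ref{Design} draws
conclusions for the design of charts, and Section~\ref{Num} compares
them with exact and published numbers. All proofs of theorems and
corollaries are collected in the appendix.

\section{Statistical model and window charts}
\label{Model}

\subsection{Change-point model}

We observe
\[
  Y_i=m_i+\varepsilon_i,\qquad i\in\Z,
\]
where negative indices stand for pre-run data. The errors are
independent with a common continuous distribution function $F$ such that
$F(x)=1-F(-x)$. The process is in control if all $m_i$ vanish, and we
then write $\PP_0$, $\E_0$ and $\Var_0$. The basic alternative is a jump
of height $m$ which starts at the change-point $q$ and ends before
$q'\le\infty$,
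\begin{equation}\label{jump}
  m_i=m\quad\text{for } q\le i<q',\qquad m_i=0\quad\text{otherwise}.
\end{equation}
Put $Z_i=1$ if $Y_i\ge0$ and $Z_i=0$ otherwise. It is convenient to work
with the signs $X_i=2Z_i-1$ and their sums $X(I)=\sum_{i\in I}X_i$. The
signs are independent with $\PP(X_i=1)=p_i=F(m_i)$. In control they are
fair, that is, $p_i=1/2$.

\begin{remark}
Our in-control results use only that the signs are independent and fair.
This also holds under the martingale difference condition
$\E(Z_i\,|\,\calF_{i-1})=1/2$ of \citet{RS}, because the conditional
mean of a binary variable determines its conditional law.
\end{remark}

\subsection{The binary control chart}

The chart of \citet{RS} with buffer length $M$ compares
$J_n=\sum_{i=n-M}^{n-1}Z_i$ with the limits $M/2\pm k\sqrt M/2$. In
terms of signs its run length is
\begin{equation}\label{chart}
  S=\min\bigl\{n\ge1:\ |X(\{n-M,\dots,n-1\})|>k\sqrt M\bigr\}.
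\end{equation}
As in their paper, the buffer is initially filled with pre-run data, so
a signal can occur at the first inspection.

\subsection{Window charts}

A \emph{window} is a finite set of consecutive integers. A \emph{window
chart} assigns to each time $n\ge1$ a finite, non-random list $\calW_n$
of pairs $(I,a)$, where $I\subset(-\infty,n)$ is a window and $a\ge0$.
Its run length is
\[
  S=\min\{n\ge1:\ |X(I)|>a\ \text{ for some }(I,a)\in\calW_n\}.
\]
We call the chart \emph{stationary with memory $M$} if $\calW_n$ is the
translate of $\calW_1$ by $n-1$ and its windows lie in
$\{n-M,\dots,n-1\}$.

\begin{example}
The chart \eqref{chart} is a stationary window chart. It remains a
window chart if $M$ and $k$ depend on $n$, as for the buffer length
strategies of \citet{RS}. Inspecting only at multiples of $M$ gives the
classic $N\,p$ chart.
\end{example}

\begin{example}
The two-sided CUSUM chart of the signs, started at zero with reference
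value $\kappa\ge0$ and limit $h\ge0$, signals as soon as
$|X(I)|>h+\kappa\card I$ for some window $I$ in the monitoring period.
It is therefore a window chart. So are the Bernoulli GLR chart and runs
rules such as ``ten of the last eleven on the same side''. Finally,
stopping at the first signal of finitely many window charts gives a
window chart.
\end{example}

\section{Finite-sample results}
\label{Results}

An event $\{S>n\}$ involves finitely many signs, which we renumber as
$X=(X_1,\dots,X_N)'$. It has the form $\{|AX|\le a\}$, where the rows of
$A$ are indicator vectors of windows. Here and below, absolute values
and inequalities of vectors are understood coordinatewise. We write
$A_T$ for the submatrix formed by the columns in $T$, and $\eins$ for a
vector of ones. Only the following property of $A$ will matter.

\medskip
{\bf Assumption (U):} The matrix $A$ is \emph{totally unimodular}, that
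is, all its square submatrices have determinant $0$, $1$ or $-1$.
\medskip

By a theorem of \citet{GH}, see also \citet[Theorem~19.3]{Sch86}, a
matrix with entries $0,\pm1$ satisfies (U) if and only if
\begin{equation}\label{GH}
  \text{for each nonempty set $T$ of columns there is
  $y\in\{\pm1\}^T$ with $|A_Ty|\le\eins$.}
\end{equation}

\begin{example}
For any family of windows, \eqref{GH} holds with signs $y$ that
alternate along the elements of $T$. For image data, (U) holds if the
pixels are partitioned into blocks in two different ways and each block
gives a row of $A$, since $A$ is then the incidence matrix of a
bipartite multigraph.
\end{example}

Our main result compares $A$ with all integer matrices of the same
parity.

\begin{theorem}\label{main}
Let $X_1,\dots,X_N$ be independent fair signs, and let $A$ be an
$r\times N$ matrix with entries $0,\pm1$.
\begin{itemize}
\item[(i)] Suppose (U). If $B$ is an integer $r\times N$ matrix with
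$B\equiv A \pmod 2$ and $c\in2\Z^r$, then for all $a\in\R^r$
\[
  \PP(|BX+c|\le a)\ \le\ \PP(|AX|\le a).
\]
\item[(ii)] Suppose (U). Split the rows of $A$ in any way into blocks
$A^{(1)},\dots,A^{(d)}$, and split $a\in\R^r$ accordingly. Then
\begin{equation}\label{GCI}
  \PP(|AX|\le a)\ \ge\ \prod_{j=1}^d\PP\bigl(|A^{(j)}X|\le a^{(j)}\bigr).
\end{equation}
In particular, \eqref{intro} holds for all window charts and all
$n_1,\dots,n_d$.
\item[(iii)] If (U) fails, then \eqref{GCI} fails for some submatrix
$A_T$, with $a=\eins$ and blocks consisting of single rows.
\end{itemize}
\end{theorem}

Part (i) says that, for given windows and limits, plain counting is
least likely to raise a false alarm among all ways of attaching odd
weights to the signs. Part (ii) follows by choosing the weights $\pm1$
at random, which makes the blocks independent. By (iii), no weaker
condition than (U) will do if the inequality is to survive the deletion
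of observations.

\begin{remark}
Let $A$ be the vertex-edge incidence matrix of an oriented graph with
even degrees, and let $a=0$. Then (ii) with single rows is the bound of
\citet{Sch83}, while (i) gives the inequalities in Theorems~1.2, 1.10
and 1.11 of \citet{CI}. The first of these is due to \citet{BC}.
\end{remark}

The next example shows that three natural extensions of \eqref{intro}
are false.

\begin{example}{\sc (Negatively Correlated Charts)}
\begin{itemize}
\item[(a)] Rows and columns of an image. Consider a $2\times3$ image
with rows $(X_1,X_2,X_3)$ and $(X_4,X_5,X_6)$. The events
\[
  K=\{X_1+X_2=X_2+X_3=0,\ |X_4+X_5+X_6|\le1\},\qquad
  L=\{X_1+X_4=X_3+X_6=0\}
\]
use only horizontal and only vertical windows, respectively. Yet
$\PP_0(K\cap L)=2/64$, whereas $\PP_0(K)\PP_0(L)=3/64$.
\item[(b)] Another in-control probability. Let $\PP(Z_i=1)=p\in(0,1/2)$
and let $M$ be the least integer with $Mp>1/2$, so that $Mp<1$. The
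events $K=\{Z_1=0\}$ and $L=\{Z_1+\dots+Z_M=1\}$ are given by limits
symmetric about the means $p$ and $Mp$. But
$\PP(K\,|\,L)=1-1/M<1-p=\PP(K)$. The case $p>1/2$ is symmetric.
\item[(c)] Signs combined with raw data. For standard normal errors take
$K=\{X_1+X_2=X_2+X_3=0\}$ and
$L=\{|Y_2|\le\delta,\ |Y_1+Y_2+Y_3|\le\delta\}$. On $K\cap L$ we have
$|Y_1|+|Y_3|\le2\delta$. Hence $\PP_0(K\cap L)=O(\delta^3)$ as
$\delta\to0$, while $\PP_0(K)\PP_0(L)$ is of exact order $\delta^2$.
\end{itemize}
\end{example}

We turn to the out-of-control case. A positive shift makes upper signals
more likely and lower signals less likely, so its net effect on a
two-sided chart is not obvious. It is determined by the following
condition.

\medskip
{\bf Assumption (P):} The means have a \emph{single peak}. That is, they
are all nonnegative or all nonpositive, and for each $t\ge0$ the set
$\{i:|m_i|>t\}$ consists of consecutive integers.
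\medskip

This covers permanent jumps, transient jumps and monotone drifts away
from the target.

\begin{theorem}\label{unbiased}
Let $S$ be the run length of a window chart, and let $n\ge1$.
\begin{itemize}
\item[(i)] Under (P) we have $\PP(S>n)\le\PP_0(S>n)$.
\item[(ii)] In the model \eqref{jump}, $\PP(S>n)$ is nonincreasing in
$|m|$ and in $q'$, and nondecreasing in $q$.
\end{itemize}
\end{theorem}

Two peaks can already make a chart biased. For $M=2$ and $k=1$, two
successive inspections give no signal if $X_1+X_2=X_2+X_3=0$. With
$(p_1,p_2,p_3)=(p,1/2,p)$ and $p>1/2$ this event has probability
$(p^2+(1-p)^2)/2$, which exceeds the in-control value $1/4$.

\section{Consequences for control chart design}
\label{Design}

Theorem~\ref{main} gives a rule for calibrating several window charts
without simulating them jointly.
\begin{enumerate}
\item Fix a horizon $n$ and an overall false alarm probability $\beta$.
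\item Choose levels $\beta_j$ with $\prod_j(1-\beta_j)\ge1-\beta$.
\item Tune each chart separately so that $\PP_0(S_j\le n)\le\beta_j$.
\end{enumerate}
The combined chart then raises a false alarm by time $n$ with
probability at most $\beta$, and it is unbiased in the sense of
Theorem~\ref{unbiased}.

We can also apply \eqref{GCI} to the earlier and later inspections of
one chart. For a stationary window chart put $Q_n=\PP_0(S>n)$, let
$\mu=\E_0S$ be the in-control average run length (ARL), and let
$\alpha=1-Q_1$ be the false alarm probability of a single inspection.

\begin{corollary}\label{RL}
For a stationary window chart with memory $M$ and $0<\alpha<1$ the
following statements hold.
\begin{itemize}
\item[(i)] $Q_{n+l+M-1}\le Q_nQ_l\le Q_{n+l}$ for all $n,l\ge0$.
\item[(ii)] There is $\rho\in[1-\alpha,1)$ with
$\rho^{\,n+M-1}\le Q_n\le\rho^{\,n}$ for all $n\ge0$, and
\[
  \max\Bigl\{\frac1\alpha,\ \frac1{1-\rho}-(M-1)\Bigr\}
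  \ \le\ \mu\ \le\ \frac1{1-\rho}.
\]
\item[(iii)] $\mu(\mu-1)\le\Var_0S\le\mu(\mu+2M-3)$.
\item[(iv)] If the chart combines $d$ such charts with in-control ARLs
$\mu_1,\dots,\mu_d$, then
$\mu\ge(\mu_1^{-1}+\dots+\mu_d^{-1})^{-1}-(M-1)$.
\end{itemize}
\end{corollary}

The left inequality in (i) merely reflects the finite memory. The right
one comes from Theorem~\ref{main} and says that $S$ is new worse than
used. After any period without a signal, the remaining time to a false
alarm is stochastically at least as long as for a newly started chart.

The comparison in Theorem~\ref{main}(i) also orders different degrees of
overlap. Suppose the buffer in \eqref{chart} is inspected only at the
times $s,2s,3s,\dots$, and let $R_s$ be the number of inspections up to
the first signal. Then $s=1$ is the binary chart and $s=M$ is the
classic $N\,p$ chart.

\begin{corollary}\label{stride}
For all $M$ and $k$ and all positive integers $s,d,n$,
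\[
  \PP_0(R_{ds}>n)\ \le\ \PP_0(R_s>n).
\]
\end{corollary}

Thus inspecting $d$ times as often divides the in-control ARL, measured
in observations, by at most $d$.

\section{Numerical comparisons}
\label{Num}

For $M=3$ and $k=1$ the chart \eqref{chart} waits for three equal signs
in a row. Here $\alpha=1/4$, $\rho=(1+\sqrt5)/4$, $\mu=5$ and
$\Var_0S=22$. Corollary~\ref{RL} gives $4\le\mu\le5.24$ and
$20\le\Var_0S\le40$.

For longer buffers, Table~\ref{tab} lists in-control values from
Tables~2 and~3 of the arXiv version of \citet{RS}. We have not run new
simulations. The last two rows are the bounds for the standard deviation
obtained by inserting the reported ARL into Corollary~\ref{RL}(iii).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|r|c|c|c|c|c|c|}\hline
$M$ & 12 & 23 & 28 & 71 & 150 & 212\\ \hline
$k$ & 2.31 & 2.30 & 2.27 & 2.02 & 1.80 & 1.65\\ \hline
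reported ARL & 395.27 & 415.66 & 423.12 & 411.23 & 452.05 & 440.32\\ \hline
reported dispersion & 171.09 & 181.42 & 185.75 & 301.39 & 337.19 & 334.70\\ \hline
lower bound & 395 & 415 & 423 & 411 & 452 & 440\\ \hline
upper bound & 406 & 437 & 449 & 476 & 582 & 616\\ \hline
\end{tabular}
\caption{Reported in-control values and rounded bounds for
$\sqrt{\Var_0S}$.}\label{tab}
\end{table}

All reported dispersions lie well below the lower bound. They therefore
cannot be standard deviations of the run length \eqref{chart} with the
reported means. In fact, no choice of $M$ and $k$ makes the in-control
run length less variable than a geometric variable with the same mean.
These bounds say nothing about the out-of-control rows of the tables.

\appendix

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) For a nonempty set $T\subset\{1,\dots,N\}$, $a\in\R^r$ and
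$c\in2\Z^r$ put
\begin{align*}
  f(T,a)&=\card\{x\in\{\pm1\}^T:\ |A_Tx|\le a\},\\
  g(T,a,c)&=\card\{x\in\{\pm1\}^T:\ |B_Tx+c|\le a\}.
\end{align*}
We show by induction on $\card T$ that $g(T,a,c)\le f(T,a)$ for all $a$
and $c$. Fix $T,a,c$ and call the two numbers $g$ and $f$. We may assume
$g\ge1$.

\emph{Step 1: $f\ge1$.} Choose $x\in\{\pm1\}^T$ with $|B_Tx+c|\le a$,
and choose $y$ as in \eqref{GH}. Then $A_Ty\equiv B_Tx+c\pmod 2$. Each
coordinate of $A_Ty$ is $0$ or $\pm1$, so it has the least modulus among
the integers of its parity. Hence $|A_Ty|\le|B_Tx+c|\le a$.

\emph{Step 2: counting pairs.} A pair $x,x^*\in\{\pm1\}^T$ corresponds
bijectively to a triple $(D,u,v)$, where $D=\{i\in T:x_i\ne x^*_i\}$,
and $u$ and $v$ are the restrictions of $x$ to $T\setminus D$ and to
$D$. The vectors $B_Tx+c$ and $B_Tx^*+c$ equal
$(B_{T\setminus D}u+c)\pm B_Dv$. Since
$\max(|\xi+\eta|,|\xi-\eta|)=|\xi|+|\eta|$ for real $\xi,\eta$, we
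obtain
\[
  g^2=\sum_{D\subset T}g_D,\qquad
  g_D=\card\{(u,v):\ |B_{T\setminus D}u+c|+|B_Dv|\le a\}.
\]
In the same way,
\[
  f^2=\sum_{D\subset T}f_D,\qquad
  f_D=\card\{(u,v):\ |A_{T\setminus D}u|+|A_Dv|\le a\}.
\]
Here $f_\emptyset=f_T=f$ and $g_\emptyset=g$, while $g_T\le g$ by the
triangle inequality.

\emph{Step 3: the remaining terms.} Let $\emptyset\ne D\ne T$. The
induction hypothesis applies to both $D$ and $T\setminus D$, and gives
\begin{align*}
  g_D&=\sum_u g\bigl(D,\ a-|B_{T\setminus D}u+c|,\ 0\bigr)
     \le\sum_u f\bigl(D,\ a-|B_{T\setminus D}u+c|\bigr)\\
     &=\card\{(u,v):\ |B_{T\setminus D}u+c|+|A_Dv|\le a\}\\
     &=\sum_v g\bigl(T\setminus D,\ a-|A_Dv|,\ c\bigr)
     \le\sum_v f\bigl(T\setminus D,\ a-|A_Dv|\bigr)=f_D.
\end{align*}
If $\card T=1$ there is no such $D$, so no hypothesis is needed to start
the induction. In all cases,
\[
  g^2-2g\ \le\sum_{\emptyset\ne D\ne T}g_D
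  \ \le\sum_{\emptyset\ne D\ne T}f_D\ =\ f^2-2f .
\]
Thus $(g-1)^2\le(f-1)^2$. As $f,g\ge1$, it follows that $g\le f$. The
case $T=\{1,\dots,N\}$ is assertion (i).

(ii) Let $W_1,\dots,W_d$ be diagonal $N\times N$ matrices whose diagonal
entries are fair signs, independent of each other and of $X$. The matrix
$B$ with blocks $A^{(j)}W_j$ is congruent to $A$ modulo $2$. Applying
(i) conditionally on $W_1,\dots,W_d$ and averaging, we get
\[
  \PP\bigl(|A^{(j)}W_jX|\le a^{(j)},\ j=1,\dots,d\bigr)\le\PP(|AX|\le a).
\]
Given $X$, the vectors $W_1X,\dots,W_dX$ are independent and uniform on
$\{\pm1\}^N$. The same is then true unconditionally, so the left side is
the product in \eqref{GCI}.

(iii) If (U) fails, then \eqref{GH} fails for some $T$. For $A_T$ and
$a=\eins$ the left side of \eqref{GCI} is then zero. Each factor on the
right is positive, because the terms of a single row can be given
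alternating signs.
\end{proof}

For Theorem~\ref{unbiased} we need the following lattice inequality. We
write $\calA\vee\calB$ and $\calA\wedge\calB$ for the sets of
coordinatewise maxima and minima of an element of $\calA$ and an element
of $\calB$.

\begin{theorem}[\citealp{Daykin}]\label{Day}
Finite sets $\calA,\calB\subset\Z^{N+1}$ satisfy
\[
  \card\calA\cdot\card\calB\le
  \card(\calA\vee\calB)\cdot\card(\calA\wedge\calB).
\]
\end{theorem}

\begin{lemma}\label{coupling}
Let $K\subset\{\pm1\}^N$ be a nonempty set defined by constraints
$|x(I)|\le a$ on windows $I$, and let $1\le\ell\le N$. Put
$K^\pm=\{x\in K:x_\ell=\pm1\}$. There are random vectors $X^+$ and
$X^-$, uniform on $K^+$ and $K^-$, such that
\[
  X^+(I\setminus\{\ell\})\le X^-(I\setminus\{\ell\})
  \qquad\text{for all windows $I$ with } \ell\in I\subset\{1,\dots,N\}.
\]
\end{lemma}

\begin{proof}
Since $K^-=-K^+$, both sets are nonempty. Let $\calH$ be the set of
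integer vectors $h=(h_0,\dots,h_N)$ such that
$h_i\equiv i-\ell+1\pmod2$ and $|h_i-h_{i-1}|\le1$ for all $i$, and
$|h_j-h_i|\le a$ for each constraint $(\{i+1,\dots,j\},a)$ of $K$. This
set is closed under coordinatewise maxima and minima and under adding
$2$ to all coordinates. Taking increments maps
$\{h\in\calH:h_{\ell-1}=0,\ h_\ell=\pm1\}$ bijectively onto $K^\pm$.

For a nonempty set $D\subset\{0,\dots,N\}$ and $b\in\Z^D$, let
$\calH(b)$ be the finite set of those $h\in\calH$ which agree with $b$
on $D$. If it is nonempty, let $\nu_j(b)$ be the law of $h_j$ for $h$
uniform on $\calH(b)$. Suppose that $b\le b'$ and that $\calH(b)$ and
$\calH(b')$ are nonempty. For $\calA=\{h\in\calH(b):h_j\ge t\}$ and
$\calB=\calH(b')$ we have
\[
  \calA\vee\calB\subset\{h\in\calH(b'):h_j\ge t\},\qquad
  \calA\wedge\calB\subset\calH(b).
\]
By Theorem~\ref{Day}, $\nu_j(b)$ is stochastically not larger than
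$\nu_j(b')$.

We now build $H^+$ and $H^-$ one coordinate at a time, keeping
\begin{equation}\label{sandwich}
  H^-\le H^+\le H^-+2
\end{equation}
on the set $D$ of coordinates already chosen. Start with
$D=\{\ell-1,\ell\}$, $H^\pm_{\ell-1}=0$ and $H^\pm_\ell=\pm1$. Given the
values $b^\pm$ on $D$ and an index $j\notin D$, let $H^\pm_j$ be the
$U$-quantile of $\nu_j(b^\pm)$, using the same new uniform variable $U$
for both. The laws $\nu_j(b^-)$, $\nu_j(b^+)$ and $\nu_j(b^-+2)$
increase stochastically, and the third is the first shifted by $2$.
Hence \eqref{sandwich} also holds at $j$.

Each coordinate is drawn from the correct conditional law, so the
increment vectors $X^\pm$ of $H^\pm$ are uniform on $K^\pm$. For a
window $I=\{i+1,\dots,j\}$ containing $\ell$, \eqref{sandwich} yields
\[
  X^+(I\setminus\{\ell\})=H^+_j-H^+_i-1\le H^-_j-H^-_i+1
  =X^-(I\setminus\{\ell\}).\qedhere
\]
\end{proof}

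\begin{proof}[Proof of Theorem~\ref{unbiased}]
After renumbering, $\{S>n\}=\{X\in K\}$ for a set $K$ defined by window
constraints, which we may assume nonempty. As $K=-K$ and $F$ is
symmetric, we may also assume that all $m_i\ge0$, so that $p_i\ge1/2$.
The function $\pi(p)=\PP(X\in K)$ is a polynomial in
$p=(p_1,\dots,p_N)$ and is affine in each $p_i$. We claim that
\begin{equation}\label{deriv}
  \frac{\partial\pi}{\partial p_\ell}(p)\le0\qquad\text{whenever}\quad
  \tfrac12\le p_1\le\dots\le p_\ell\ge\dots\ge p_N\ge\tfrac12 .
\end{equation}
By continuity it is enough to treat $p_\ell<1$. Put
$\theta_i=\frac12\log(p_i/(1-p_i))\ge0$. Then
$\PP(X_i=x_i)=\sqrt{p_i(1-p_i)}\,e^{\theta_ix_i}$. Since
$\card K^+=\card K^-$, the vectors of Lemma~\ref{coupling} satisfy
\[
  \frac{\partial\pi}{\partial p_\ell}(p)
  =\card K^+\cdot\prod_{i\ne\ell}\sqrt{p_i(1-p_i)}\cdot
  \E\Bigl[\exp\Bigl(\sum_{i\ne\ell}\theta_iX_i^+\Bigr)
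         -\exp\Bigl(\sum_{i\ne\ell}\theta_iX_i^-\Bigr)\Bigr].
\]
Every nonempty level set $I_t=\{i:\theta_i>t\}$ is a window containing
$\ell$, and
$\sum_{i\ne\ell}\theta_ix_i=\int_0^\infty x(I_t\setminus\{\ell\})\,dt$.
By the lemma the expression in square brackets is nonpositive, which
proves \eqref{deriv}.

Suppose (P), and let $p(t)$ have the coordinates $\min(p_i,t)$ for
$1/2\le t\le1$. The function $t\mapsto\pi(p(t))$ is continuous. Except
at finitely many points, its derivative is
\[
  \sum_{\ell:\ p_\ell>t}\frac{\partial\pi}{\partial p_\ell}(p(t)).
\]
Each index in this sum satisfies the condition in \eqref{deriv} for
$p(t)$. Hence $\pi(p(t))$ is nonincreasing in $t$. This proves (i) and
the monotonicity in $|m|$ in (ii).

Finally, lowering $q$ or raising $q'$ by one raises at most one
coordinate $p_\ell$, namely from $1/2$ to $F(m)$. Since $\pi$ is affine
in $p_\ell$, its slope may be evaluated after this change. There
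\eqref{deriv} applies, so $\pi$ does not increase.
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{RL}]
(i) The right inequality is \eqref{GCI} for the inspections $1,\dots,n$
and $n+1,\dots,n+l$, combined with stationarity. The left one holds
because the inspections $1,\dots,n$ and $n+M,\dots,n+M+l-1$ use disjoint
sets of observations.

(ii) By (i) we have $Q_n\ge(1-\alpha)^n$, and Fekete's lemma shows that
$\rho=\lim Q_n^{1/n}=\sup_{n\ge1}Q_n^{1/n}$ exists. Iterating the left
inequality in (i) gives $Q_{j(n+M-1)}\le Q_n^j$. Taking $j$th roots and
letting $j\to\infty$, we get $\rho^{\,n+M-1}\le Q_n$. For $n=1$ this
shows $\rho<1$. The bounds on $\mu=\sum_{n\ge0}Q_n$ follow by summation,
using $1-\rho^{M-1}\le(M-1)(1-\rho)$.

(iii) We have
\[
  \tfrac12\E_0S(S+1)=\sum_{j\ge0}(j+1)Q_j=\sum_{n,l\ge0}Q_{n+l}\ge\mu^2 .
\]
On the other hand, $j+1\le\max(j-M+2,0)+M-1$ gives
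\[
  \sum_{j\ge0}(j+1)Q_j\le\sum_{n,l\ge0}Q_{n+l+M-1}+(M-1)\mu
  \le\mu^2+(M-1)\mu .
\]
Rearranging yields both bounds.

(iv) Let $\rho_j$ belong to the $j$th chart. By \eqref{intro} we have
$\rho\ge\prod_j\rho_j$. Hence
$1-\rho\le\sum_j(1-\rho_j)\le\sum_j\mu_j^{-1}$ by the upper bound in
(ii), and the lower bound in (ii) finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{stride}]
Write $I(t)=\{t,\dots,t+M-1\}$. We first construct a map
$\varphi:\Z\to\Z$ which sends $I(d\tau)$ bijectively onto $I(\tau)$ for
every $\tau\in\Z$.

Let $\gamma=\gcd(d,M)$. Each integer has a unique representation
$t=jM+uM/\gamma+v$ with $j\in\Z$, $0\le u<\gamma$ and $0\le v<M/\gamma$.
Put $\sigma(t)=dt+u$. Then $\sigma(t)\equiv dv+u\pmod M$, so
$\sigma(0),\dots,\sigma(M-1)$ represent all residues modulo $M$.
Moreover, $\sigma(t+M)=\sigma(t)+dM$. Hence the sets
\[
  C_t=\{\sigma(t)-lM:\ 0\le l<d\},\qquad t\in\Z,
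\]
partition $\Z$. Define $\varphi=t$ on $C_t$. The set $C_t$ has at most
one point in $I(d\tau)$, and it has one exactly when
$\sigma(t)-dM<d\tau\le\sigma(t)$. As $dt\le\sigma(t)<dt+d$, this means
$t-M<\tau\le t$, that is, $t\in I(\tau)$. So $\varphi$ has the required
property.

Let $w_i$, $i\in\Z$, be further independent fair signs. The variables
$X^*_i=w_iX_{\varphi(i)}$ are again independent fair signs. Given $w$,
each $X^*(I(d\tau))$ is a sum of the $X_t$, $t\in I(\tau)$, with
coefficients $\pm1$. Applying Theorem~\ref{main}(i) conditionally on $w$
gives
\[
  \PP_0\Bigl(\max_{1\le j\le n}|X^*(I(jds))|\le k\sqrt M\Bigr)\le
  \PP_0\Bigl(\max_{1\le j\le n}|X(I(js))|\le k\sqrt M\Bigr).
\]
By shift invariance the two sides equal $\PP_0(R_{ds}>n)$ and
$\PP_0(R_s>n)$.
\end{proof}

\end{document}
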